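# A direct proof of the limit set theorem for generalised weakened fictitious play

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the main theorem of Leslie and Collins (2006): in any finite normal-form game, the limit points of a generalised weakened fictitious play process form a connected internally chain-recurrent set of the best response differential inclusion. The hypotheses on step sizes, approximate best responses and perturbations are those of the original theorem. The proof first extracts a limiting path, and then checks one pure action at a time that this path solves the inclusion. No stochastic approximation theorem, weak compactness argument or enlargement of the best response correspondence is used.

*JEL classification:* C72; D83

*Keywords:* Fictitious play; Best response differential inclusion; Chain recurrence; Approximate best response

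## 1. Introduction

Fictitious play has been compared with a continuous-time system ever since the work of Brown (1951). The system in question is the best response differential inclusion (Gilboa and Matsui, 1991), and rigorous forms of the comparison were given by Harris (1998), Benaïm et al. (2005) and Hofbauer and Sorin (2006), among others. Building on Van der Genugten (2000), Leslie and Collins (2006) allowed approximate best responses, general step sizes and perturbations. Their main result (their Theorem 4) states that the limit set of any such process is connected and internally chain-recurrent.

Their argument is a reduction to the stochastic approximation theorem of Benaïm et al. (2005). As Swenson et al. (2017) point out, it has a gap: an $\epsilon$-best response to a profile need not be near any best response to that profile, even for small $\epsilon$. The repair is to show that it is uniformly near a best response to some nearby profile (Swenson et al., 2017, Lemma 4.2; see also Viossat and Zapechelnyuk, 2013), and then to apply the theory of perturbed solutions of differential inclusions. That theory, which has since been extended to hybrid systems (Goebel and Teel, 2026), does most of the work.

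In this note we prove the theorem without either the repair or the theory. The reason this is possible is that, in a finite game, a best response set is a face of the strategy space, so membership is decided by checking that certain coordinates are zero. Once a limiting path has been extracted, an action which is suboptimal at some time stays suboptimal for a short interval. The weight given to it therefore tends to zero at each point of that interval, and the limiting average play over the interval is an *exact* best response. Shrinking the interval gives the differential inclusion.

Section 2 fixes the notation, and Section 3 contains the theorem and its complete proof. In Section 4 we compare the proof with the existing ones and identify the ingredients that are borrowed from them.

## 2. Preliminaries

Consider an $N$-player game in which Player $i$ has a finite action set $A^i$, mixed strategy set $\Delta^i$ and expected reward function $r^i$. We take the sets $A^i$ to be disjoint, with union $A$. Then $\Delta=\prod_i\Delta^i$ is a compact convex subset of $\mathbb R^A$, and we write $\pi[a]$ for the probability that the profile $\pi\in\Delta$ gives to the action $a$. Neither the hypotheses nor the conclusion of the theorem depend on the norm, so we use the maximum norm, in which $\Delta$ has diameter at most $1$.

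The *loss* of an action $a\in A^i$ at $\pi$ is

$$
\ell_a(\pi)=\max_{c\in A^i}r^i(c,\pi^{-i})-r^i(a,\pi^{-i}),
$$

a non-negative continuous function of $\pi$. A profile $\beta\in\Delta$ is a joint $\epsilon$-best response to $\pi$, written $\beta\in b_\epsilon(\pi)$, if each player's expected loss $\sum_{a\in A^i}\beta[a]\,\ell_a(\pi)$ is at most $\epsilon$. In particular,

$$
\beta\in b_\epsilon(\pi)\quad\Longrightarrow\quad 0\le\beta[a]\,\ell_a(\pi)\le\epsilon\quad\text{for all }a\in A, \tag{1}
$$

and the set $b(\pi)=b_0(\pi)$ of joint best responses is the closed set

$$
b(\pi)=\{\beta\in\Delta:\ \beta[a]=0\text{ whenever }\ell_a(\pi)>0\}. \tag{2}
$$

A *solution* of the best response differential inclusion is a locally absolutely continuous path $z:\mathbb R\to\Delta$ such that

$$
\dot z(t)\in b(z(t))-z(t)\quad\text{for almost every }t.
$$

**Definition 1.** Let $X\subset\Delta$ and $p,q\in X$. We write $p\hookrightarrow_X q$ if, for all $\delta,T>0$, there are solutions $z_1,\dots,z_m$ (with $m\ge1$) and times $t_1,\dots,t_m>T$ such that

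- (i) $z_j([0,t_j])\subset X$ for $1\le j\le m$;
- (ii) $\|z_j(t_j)-z_{j+1}(0)\|\le\delta$ for $1\le j<m$;
- (iii) $\|z_1(0)-p\|\le\delta$ and $\|z_m(t_m)-q\|\le\delta$.

The set $X$ is *internally chain-recurrent* if it is compact and $p\hookrightarrow_X p$ for every $p\in X$.

We use three facts from real analysis:

- the Arzelà–Ascoli theorem, by which a sequence of 1-Lipschitz maps $\mathbb R\to\mathbb R^A$ that is bounded at $0$ has a locally uniformly convergent subsequence;
- the bounded convergence theorem;
- the fact that a Lipschitz path is absolutely continuous and differentiable almost everywhere.

## 3. Generalised weakened fictitious play

The following are Definition 3 and Theorem 4 of Leslie and Collins (2006).

**Definition 2.** A sequence $\{\sigma_n\}_{n\ge0}$ in $\Delta$ is a *generalised weakened fictitious play process* if

$$
\sigma_{n+1}-\sigma_n=\alpha_{n+1}(\beta_n-\sigma_n+M_{n+1}),\qquad \beta_n\in b_{\epsilon_n}(\sigma_n), \tag{3}
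$$

where the non-negative numbers $\alpha_n$ and $\epsilon_n$ tend to $0$, $\sum_n\alpha_n=\infty$, and for every $T>0$

$$
\lim_{n\to\infty}\ \sup_m\Bigg\{\Bigg\|\sum_{j=n}^{m-1}\alpha_{j+1}M_{j+1}\Bigg\|:\ \sum_{j=n}^{m-1}\alpha_{j+1}\le T\Bigg\}=0. \tag{4}
$$

**Theorem 3.** *In a finite game, let $L$ be the set of limit points of a generalised weakened fictitious play process. Then $L$ is connected and internally chain-recurrent for the best response differential inclusion.*

**Proof.** *Step 1: summing the recursion.* Put $\tau_0=0$ and $\tau_n=\alpha_1+\dots+\alpha_n$. Define step functions by

$$
x(t)=\sigma_n,\qquad y(t)=\beta_n\qquad\text{for }\tau_n\le t<\tau_{n+1},
$$

with $x(t)=y(t)=\sigma_0$ for $t<0$. A step of size zero does not move the process, so the non-empty compact set $L$ is also the set of limit points of $x(t)$ as $t\to\infty$.

Let $u\le v$, with $u\in[\tau_n,\tau_{n+1})$ and $v\in[\tau_m,\tau_{m+1})$. Summing (3) gives

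$$
x(v)-x(u)=\int_{\tau_n}^{\tau_m}(y-x)+\sum_{j=n}^{m-1}\alpha_{j+1}M_{j+1}.
$$

Moving the limits of integration to $u$ and $v$ changes the integral by at most $\alpha_{n+1}+\alpha_{m+1}$. Since $\tau_m-\tau_n\le v-u+\alpha_{n+1}$, condition (4) applies to the sum when $v-u$ stays bounded. Hence, uniformly for $t$ in bounded subsets of $\mathbb R$,

$$
x(s+t)-x(s)-\int_s^{s+t}(y-x)\to0\qquad\text{as }s\to\infty. \tag{5}
$$

*Step 2: every sequence $s_k\to\infty$ has a subsequence along which $x(s_k+\cdot)$ converges locally uniformly to a solution with values in $L$.*

Write $x_k=x(s_k+\cdot)$ and $y_k=y(s_k+\cdot)$. The maps $t\mapsto x_k(0)+\int_0^t(y_k-x_k)$ are 1-Lipschitz and bounded at $0$, so along a subsequence they converge locally uniformly to a 1-Lipschitz path $z$. By (5), $x_k\to z$ locally uniformly as well, and so $z$ takes its values in $L$.

Fix $t$. For $h>0$, these two convergences give

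$$
w_h:=\frac{z(t+h)-z(t)}{h}+\frac1h\int_t^{t+h}z\ =\ \lim_{k\to\infty}\frac1h\int_t^{t+h}y_k. \tag{6}
$$

The right-hand side is a limit of averages of points of $\Delta$, so $w_h\in\Delta$.

Let $h$ be so small that each of the finitely many actions $a$ with $\ell_a(z(t))>0$ has $\ell_a(z(u))>0$ for all $u\in[t,t+h]$. For any such $a$ and $u$, (1) and the continuity of $\ell_a$ give

$$
y_k(u)[a]\;\ell_a(x_k(u))\to0\qquad\text{and}\qquad \ell_a(x_k(u))\to\ell_a(z(u))>0.
$$

Thus $y_k(u)[a]\to0$, and bounded convergence in (6) gives $w_h[a]=0$. By (2), $w_h\in b(z(t))$ for all small $h$. Letting $h\to0$, we obtain $\dot z(t)+z(t)\in b(z(t))$ whenever $\dot z(t)$ exists. Hence $z$ is a solution.

*Step 3: chains.* Fix $p,q\in L$ and $\delta,T>0$. For every sufficiently large $s$, say $s\ge S$, there is a solution $z_s:\mathbb R\to L$ with

$$
\|z_s(t)-x(s+t)\|\le\delta/2\qquad\text{for }0\le t\le2T, \tag{7}
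$$

since a sequence of exceptions tending to infinity would contradict Step 2. Choose $u\ge S$ with $\|x(u)-p\|\le\delta/2$, and then $v>u+T$ with $\|x(v)-q\|\le\delta/2$. By repeated halving, divide $[u,v]$ into intervals of a common length $h\in(T,2T]$.

Run each of the solutions $z_u,z_{u+h},\dots,z_{v-h}$ for time $h$. Condition (i) of Definition 1 holds by construction. By (7), both $z_s(h)$ and $z_{s+h}(0)$ are within $\delta/2$ of $x(s+h)$, which gives (ii). Condition (iii) follows from (7) and the choice of $u$ and $v$. Thus $p\hookrightarrow_L q$ for all $p,q\in L$, and in particular $L$ is internally chain-recurrent.

Finally, suppose that $L$ is the union of two disjoint non-empty compact sets, and take $\delta$ smaller than the distance between them. Neither a continuous path in $L$ nor a jump of size at most $\delta$ can pass from one set to the other. This contradicts $p\hookrightarrow_L q$ for $p$ and $q$ in different sets, so $L$ is connected. $\square$

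The theorem is applied to particular games through the following consequence.

**Corollary 4.** *Consider a finite game in which every connected internally chain-recurrent set of the best response differential inclusion consists of Nash equilibria. Then every generalised weakened fictitious play process converges to the set of Nash equilibria.*

**Proof.** A sequence in a compact set approaches the set of its limit points, and Theorem 3 applies to that set. $\square$

The hypothesis concerns the differential inclusion alone, and we do not revisit it here. See Hofbauer and Sorin (2006) for two-player zero-sum games and Benaïm et al. (2005) for potential games.

## 4. Comparison with earlier proofs

### 4.1. The original reduction

Leslie and Collins (2006) absorb the difference between $\beta_n$ and an exact best response to $\sigma_n$ into the perturbation. The following example shows that this cannot always be done, and so illustrates the gap noted by Swenson et al. (2017).

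Take matching pennies with rewards $\pm1$, where Player 1 wishes to match. Let each player give Heads probability $\frac12+\frac1{n+2}$ under $\sigma_n$, and probability $\frac12$ under $\beta_n$. Then (3) holds with

$$
\alpha_{n+1}=\frac1{n+3},\qquad \epsilon_n=\frac2{n+2},\qquad M_{n+1}=0.
$$

For every $n$, the only joint best response to $\sigma_n$ is (Heads, Tails). Writing the same process with exact best responses therefore forces the perturbation to be a constant vector of norm $\frac12$, which violates (4). The theorem of Benaïm et al. (2005), in the form quoted by Leslie and Collins, does not apply to this process with the best response inclusion.

### 4.2. The repaired proof

The simplest complete proof that we know of in the literature is assembled from four parts.

- (a) For each $\delta>0$, the graph of $b_\epsilon$ lies within $\delta$ of the graph of $b$ once $\epsilon$ is small enough (Swenson et al., 2017, Lemma 4.2).
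- (b) The affine interpolation of the process is therefore a perturbed solution of the inclusion (as in Benaïm et al., 2005, Proposition 1.3).
- (c) Limits of time-translates of a bounded perturbed solution are solutions (Benaïm et al., 2005, Section 4). Here the Arzelà–Ascoli theorem is applied to the paths and the Banach–Alaoglu theorem to their velocities. The weak limit is then identified using Mazur's theorem, upper semi-continuity and convexity.
- (d) These solutions are joined into chains (Benaïm et al., 2005, Section 4, following Benaïm and Hirsch, 1996).

The proof in Section 3 has no counterpart of (a), and (b) is reduced to the summation in Step 1. Of the tools in (c), only the Arzelà–Ascoli extraction is kept, and the rest are replaced by the few lines following (6). No limit of the velocities is extracted, because the coordinates of $y_k$ that must vanish already converge pointwise.

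Several ingredients are borrowed. The time scale, the extraction of limits of translates and the chain construction of Step 3 are the standard ones from (b)–(d), written out in full. The use of difference quotients to identify a limit of approximate solutions is classical (Filippov, 1988, Section 7). In that general setting one still needs an enlargement as in (a), and upper semi-continuity places the quotients only in a neighbourhood of the required set. Inequality (1) also appears in the proof of (a) by Swenson et al. (2017), where it is combined with a uniform lower bound on the losses, obtained from a recursively constructed partition of the state space.

The simplification comes from applying (1) *after* the limiting path has been chosen. At that stage positivity of the loss at each separate time is enough, so no uniform bound is needed, and $w_h$ lies in $b(z(t))$ itself. This step relies on the description (2) of best responses in a finite game, and we make no claim to simplify the theory for general differential inclusions.
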